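# Evolving Tori with the Same Time Coupled Diffusion Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time coupled diffusion map of Marshall and Hirn summarizes a manifold with metric $g(t)$, $0\le t\le T$, through the heat kernel from time $0$ to time $T$. We prove two limitations of this summary on tori of dimension $d\ge2$. First, any finitely many smooth evolutions that begin and end at rest in the Euclidean metric can be prolonged, by almost flat metrics placed before and after them, to smooth evolutions with exactly the same heat kernel. Up to scale, the common diffusion distance can approximate the distance induced by any prescribed continuous map into Euclidean space. Second, the heat operator of a prolongation can be given any conjugation invariant list of nontrivial eigenvalues with $|\lambda_i|\le\exp(-Ci^{2/d})$, for a sufficiently large $C$. The list may be empty: there is a smooth periodic metric whose period map has only constant eigenfunctions and whose diffusion distance collapses doubly exponentially. Both rates are optimal up to constants. The examples are long and finely tuned.

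## 1. Introduction

Data sets that change over time are often modeled as samples from a manifold with a changing metric. Marshall and Hirn [15] proposed to summarize such data by multiplying the diffusion operators of the successive snapshots. They connected this product to the solution operator of
$$\partial_tu=\Delta_{g(t)}u,\qquad 0\le t\le T,\tag{1}$$
and used its singular vectors to define the time coupled diffusion map.

For a static metric, the heat kernel determines the geometry, and its eigenfunctions are complete. For an evolving metric, Marshall and Hirn conjectured that their map collects geometric information from the whole interval $[0,T]$. They supported this with an experiment that detects two barbells formed at different times, and noted the lack of any theorem valid over long times. They also observed that the product need not have a basis of real eigenvectors. How much of the static theory can be recovered?

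We give two negative answers on the torus $\mathbb T^d$, $d\ge2$. Theorem 2.1 shows that any event can be hidden exactly inside a longer evolution. For instance, a torus that passes through two barbells can have the same heat kernel as one that stays almost flat at all times. Theorem 2.2 shows that the eigenvalues are arbitrary, subject to conjugation symmetry and a Weyl type upper bound with a large constant. There may be no nonconstant eigenfunction at all, real or complex.

Both results come from one mechanism. A very small ripple in the metric copies the Fourier coefficients of a solution into unused modes. If those modes decay more slowly than the modes we wish to change, a second very small ripple can later use the copy to overwrite them. At frequency $K$ the ripples cost only $e^{o(K^2)}$, so this can be done at every dyadic scale within one smooth metric.

### 1.1. Related works

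The geometric content of the static heat kernel is described by Bérard, Besson, and Gallot [4], and it underlies the diffusion maps of Coifman and Lafon [7]. Abdallah [1] gives a short time embedding for evolving metrics. Other summaries of changing data are developed in [3, 6]. Some nonuniqueness in (1) is evident: one may change the clock while rescaling the metric, or reorder commuting Laplacians. Neither operation changes the shapes that occur. We know of no earlier construction of equal heat kernels for evolutions containing arbitrary prescribed events.

For periodic metrics, the eigenfunctions in question are the Floquet solutions of (1); see Kuchment [13]. Period maps with spectrum $\{0\}$ were constructed for abstract parabolic equations [9, 13], and by Kostianko and Zelik [11] for smooth *systems*, with decay like $e^{-ct^3}$. We take from these works the idea of arranging the modes in a two-sided shift.

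For scalar equations, Miller [16] found a failure of backward uniqueness with Hölder coefficients. Krymskii, Logunov, and Pagano [12] constructed a doubly exponentially decaying solution with a bounded complex drift. Rowan [17] did so with a bounded real incompressible drift, and obtained some superexponential rate with a smooth drift on $\mathbb T^4$. The results in [12, 17] concern particular solutions and nonperiodic coefficients. In Theorem 2.2 the equation is real, scalar, smooth and periodic, and the doubly exponential decay holds for all mean zero data. We vary the metric rather than a drift.

Rowan observed that a small push followed by a wait moves mass to a slower mode at no cost in regularity. Lemma 3.3 is an exact version of this for subspaces of growing dimension. We also use the moment method of Fattorini and Russell [10], the alternation of control and dissipation of Lebeau and Robbiano [14], and Coron's idea of linearizing about a specially chosen trajectory [8].

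### 1.2. Organization

Section 2 states the results. Section 3 shows how to overwrite finitely many rows of a heat operator. Section 4 iterates this over all scales and proves the theorems. Section 5 gives an example, and Section 6 concludes. The appendices contain general bounds and a normalization lemma.

## 2. Time coupled diffusion maps on the torus

### 2.1. Notation

Throughout, $d\ge2$ and $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. As in [15, Sections 3 and 5], let $Z$ be the heat kernel of (1), and define the heat operator and the time coupled diffusion distance by
$$T_Z^{(t)}v(x)=\int Z(x,t;w,0)\,v(w)\,dV(w,0),$$
$$D^{(t)}(x,y)^2=\int\big(Z(x,t;w,0)-Z(y,t;w,0)\big)^2\,dV(w,0).$$
The time coupled diffusion map consists of the left singular functions of $T_Z^{(t)}$, weighted by the singular values. It embeds $D^{(t)}$ isometrically in $\ell^2$.

Norms and adjoints are taken in $L^2(dx)$. Let $H$ be the space of real functions of mean zero. We write $A_{kl}$ for the matrix of an operator in the orthonormal Fourier basis. All operators are real, so $A_{-k,-l}=\overline{A_{kl}}$. A *multiplier* is a diagonal operator.

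All frequency sets $Y\subset\mathbb Z^d\setminus\{0\}$ satisfy $Y=-Y$. The subspace of $H$ with frequencies in $Y$ is $H_Y$. It has dimension $|Y|$, and $\Pi_Y$ is the projection onto it. For a symmetric matrix $a$, put $a[k]=k\cdot ak$.

A *coefficient* is a smooth field $a(x,t)$ of positive definite matrices with $\det a=1$. The metric $a^{-1}$ has Laplacian $\operatorname{div}(a\nabla)$. Its heat operator is a contraction preserving $H$, and reversing time gives the adjoint. If $a$ does not depend on $x$, then the metric is flat and the heat operator is the multiplier $\exp(-\int a(t)[k]\,dt)$.

### 2.2. Evolutions with the same heat kernel

An *episode* is a smooth family of metrics on $\mathbb T^d$, over a compact time interval, that is Euclidean near both ends of the interval. Its volume form may vary. Every smooth family on a compact interval is part of an episode.

A metric is *$\delta$-flat* if $\max|\mathrm{sec}|\cdot\operatorname{diam}^2\le\delta$. A *$\delta$-extension* of an episode $g^\circ$ is an episode that agrees with a time translate of $g^\circ$ on a subinterval and is $\delta$-flat at all other times.

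**Theorem 2.1.** *Let $g_1^\circ,\dots,g_p^\circ$ be episodes on $\mathbb T^d$, $d\ge2$. Let $\varphi$ be a continuous map from $\mathbb T^d$ to a Euclidean space, and let $\delta>0$. Then these episodes have $\delta$-extensions, on a common interval $[0,T]$, whose heat kernels satisfy*
$$Z_1(x,T;y,0)=\dots=Z_p(x,T;y,0)\qquad\text{for all }x,y.$$
*The common kernel is bi-stochastic, and for some $\gamma>0$,*
$$\sup_{x,y}\Big|\gamma^{-1}D^{(T)}(x,y)-|\varphi(x)-\varphi(y)|\Big|\le\delta .$$

**Remark.**

1. By Nash's theorem these evolutions fit the data model of [15]. Their continuous time coupled diffusion maps at time $T$ agree in every coordinate. The stationary distribution is uniform, so weighting by it changes nothing.
2. Waiting alone cannot produce the equality. Heat operators are injective and have dense range, so two different ones remain different after the same evolutions are added before and after each.

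### 2.3. Eigenvalues and long times

**Theorem 2.2.** *Let $g^\circ$ be an episode on $\mathbb T^d$, $d\ge2$, and let $\delta>0$.*

1. *There is $C_0$ with the following property. Let $\lambda_1,\lambda_2,\dots$ be an empty, finite or infinite list of nonzero complex numbers, invariant under conjugation with multiplicity, such that $|\lambda_i|\le\exp(-C_0i^{2/d})$. Then some $\delta$-extension of $g^\circ$ has a heat operator $T_Z^{(T)}$ whose eigenvalues, with algebraic multiplicity, are exactly $1,\lambda_1,\lambda_2,\dots$.*

2. *For the empty list, the extension can be chosen so that its $T$-periodic repetition satisfies*
$$\sup_{x,y}D^{(t)}(x,y)\le C\exp(-c\,2^{t/T}),\qquad t\ge T.$$

3. *Conversely, the eigenvalues of every episode, ordered by decreasing modulus, satisfy $|\lambda_i|\le C\exp(-ci^{2/d})$. Its periodic repetition satisfies $\sup_{x,y}D^{(t)}(x,y)\ge\exp(-Ce^{Ct})$ for $t>0$.*

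*In (2) and (3), the positive constants $c,C$ depend on the evolution.*

Thus the singular value decomposition in [15] cannot in general be replaced by an eigendecomposition. Moreover, the example in (2) falls below precision $\epsilon$ after time of order $\log\log(1/\epsilon)$, whereas a static metric takes time of order $\log(1/\epsilon)$.

## 3. Overwriting rows of the heat operator

Fix a constant coefficient $a_0$ and write $\Delta_0=\operatorname{div}(a_0\nabla)$. Constants in this section may depend on $d$ and $a_0$. Put
$$\mathcal S=\{N=N^T:\operatorname{tr}(a_0^{-1}N)=0\},\qquad a^\sharp=(\det a)^{-1/d}a .$$
Then $(a_0+N)^\sharp=a_0+N+O(|N|^2)$ for small $N\in\mathcal S$. For a large integer $\kappa$, set
$$\tau=\kappa^{-2},\qquad \zeta=\exp(-\kappa^{3/2}),\qquad B=\{k:0<|k|_\infty\le\kappa\}.$$
A *pulse* is a coefficient that equals $a_0$ near both ends of its time interval and satisfies $\|a-a_0\|_{C^s}\le C_s/\kappa$ for every $s$. These norms are taken in space and time, and $C_s$ depends only on $s,d,a_0$.

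We first solve a moment problem at a cost much smaller than $1/\zeta$.

**Lemma 3.1.** *For large $\kappa$ there is a pulse $b(t)$ on $[0,\tau]$, independent of $x$, with the following property. Put $\Phi(t)=\int_0^tb$. For $0<|m|_\infty\le5\kappa$ and $k\in B$ there are real functions $\theta_{m,k}=\theta_{-m,-k}\in C_c^\infty(0,\tau)$, supported where $b=a_0$, such that*
$$\int_0^\tau\theta_{m,k}(t)\,e^{\Phi(t)[k']-\Phi(t)[k'-m]}\,dt=\delta_{kk'}\quad(k'\in B),\qquad \|\theta_{m,k}\|_{C^s}\le C_se^{\kappa^{5/4}}.$$

*Proof.* Let $N_1,\dots,N_q$ be a basis of $\mathcal S$, and let $\eta=\exp(-\kappa^{1/8})$. Divide $[0,1]$ into $\kappa^5$ equal blocks, and each block into $\kappa^{5q}$ equal slots. Label the slots of each block bijectively by the points of $\kappa^{-5}\mathbb Z^q\cap[0,1)^q$.

Using rescaled copies of fixed bumps, choose $\psi:[0,1]\to[0,1]^q$ that vanishes near the ends of each slot and equals the label on its middle half. Choose likewise $0\le\chi\le1$, supported in the middle halves and equal to $1$ on the middle quarters. Each derivative of $\psi$ and $\chi$ is bounded by a power of $\kappa$. Hence
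$$b(\tau s)=\Big(a_0+\eta\sum_i\psi_i'(s)N_i\Big)^\sharp$$
is a pulse, and $b(\tau s)=a_0$ on the support of $\chi$.

The map $\mathcal L(y)=\tau(y_0a_0+\eta\sum_iy_iN_i)$ is an isomorphism from $\mathbb R^{q+1}$ onto the symmetric matrices. Integration gives
$$\Phi(\tau s)=\mathcal L(y(s)),\qquad y(s)=(s,\psi(s))+O(\eta\kappa^C).$$
So, for fixed $c>0$ and large $\kappa$, every subcube of $\mathcal C=[0,1]^{q+1}$ of side $c\kappa^{-4}$ contains $y(s)$ for all $s$ in the middle quarter of some slot.

Fix $m$ and real numbers $c_k$ with $\sum_{k\in B}c_k^2=1$, and set
$$F(y)=\sum_{k\in B}c_k\,e^{2k\cdot\mathcal L(y)m}.$$
The set $\mathcal L(\mathcal C)$ contains a ball of radius $c\tau\eta$. Every vector $v$ equals $Nm$ for a symmetric $N$ with $|N|\le C|v|$. Hence the vectors $w=2\mathcal L(y)m$, $y\in\mathcal C$, cover an axis-parallel cube of side $c\tau\eta$. They all have length at most $C/\kappa$.

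In the variables $z_i=e^{w_i}$, the function $(z_1\cdots z_d)^\kappa F$ is a polynomial with coefficients $c_k$ and degree at most $2\kappa$ in each variable. Lagrange interpolation at $2\kappa+1$ equally spaced values of each variable gives
$$\max_k|c_k|\le\big(C\kappa/(\tau\eta)\big)^{C\kappa}\max_{\mathcal C}|F|.$$
Therefore $\max_{\mathcal C}|F|\ge\exp(-C\kappa^{9/8})$.

The exponents in $F$ are bounded on $\mathcal C$. Thus the Taylor polynomial $P$ of $F$ of degree $\kappa^2$ satisfies $|F-P|\le e^{-\kappa^2}$ there. Markov's inequality on segments parallel to the axes gives $|\partial_iP|\le2\kappa^4\max_{\mathcal C}|P|$. It follows that $|F|\ge\frac14\max_{\mathcal C}|F|$ on a subcube of side $c\kappa^{-4}$.

Now put
$$f_k(t)=e^{\Phi(t)[k]-\Phi(t)[k-m]}=e^{-\Phi(t)[m]}e^{2k\cdot\Phi(t)m}.$$
Since $\Phi(t)[m]\le C$, we have shown that the Gram matrix
$$\mathbf G_{kk'}=\int_0^\tau\chi(t/\tau)f_k(t)f_{k'}(t)\,dt$$
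has least eigenvalue at least $\exp(-C\kappa^{9/8})$. The functions $\theta_{m,k}=\chi(t/\tau)\sum_{k'}(\mathbf G^{-1})_{kk'}f_{k'}$ have all the stated properties. ∎

Next we realize an arbitrary small matrix exactly.

**Lemma 3.2.** *For large $\kappa$ there is a multiplier $\Lambda$ on $H_B$, depending only on $a_0$ and $\kappa$, with*
$$\Lambda(k)=e^{-2\tau a_0[k]}\big(1+O(1/\kappa)\big)$$
*and the following property. Let $R\subset H$ be a subspace on which $\|r-\Pi_Br\|\le\zeta\|r\|$. Let $A$ be an operator on $H_B$ with $\|A\|\le\zeta$. Then some pulse on $[0,2\tau]$ has a heat operator $W$ satisfying*
$$\Pi_BWr=\Lambda(I+A)\Pi_Br,\qquad r\in R.$$

*Proof.* **Step 1: linearization.** Let $b$ be a pulse on $[0,\tau]$ independent of $x$. Put $\Phi(t)=\int_0^tb$ and $E(k)=e^{-\Phi(\tau)[k]}$. Let $h=\sum_m\hat h(m,t)e^{im\cdot x}$ be small, take values in $\mathcal S$, and be supported where $b=a_0$. The heat operator of $a=(b+h)^\sharp$ is, in operator norm,
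$$E+W^{(1)}+O(\|h\|_\infty^2),\qquad W^{(1)}_{kl}=-E(k)\int_0^\tau k\cdot\hat h(k-l,t)\,l\;e^{\Phi(t)[k]-\Phi(t)[l]}\,dt.\tag{2}$$

To see this, let $u$ and $u_0$ solve the equations for $a$ and $b$ with the same initial data. Let $\partial_tu_1=\operatorname{div}(b\nabla u_1+h\nabla u_0)$ with $u_1(0)=0$. Duhamel's formula gives $u_1(\tau)=W^{(1)}u(0)$. The remainder $w=u-u_0-u_1$ solves
$$\partial_tw=\operatorname{div}\big(a\nabla w+(a-b)\nabla u_1+(a-b-h)\nabla u_0\big),$$
where $a-b-h=O(|h|^2)$. The energy estimate, applied to $u_0,u_1,w$ in turn, proves (2).

For nonzero $k,l\in\mathbb Z^d$ there is $N_{kl}=N_{-k,-l}\in\mathcal S$ with
$$k\cdot N_{kl}\,l=1,\qquad |N_{kl}|\le C.\tag{3}$$
Indeed, put $v=a_0^{1/2}k$, $w=a_0^{1/2}l$ and $\Sigma=\frac12(vw^T+wv^T)-\frac{v\cdot w}{d}I$. Since $d\ge2$, we have $v\cdot\Sigma w\ge\frac12|v|^2|w|^2$. Take $N_{kl}=a_0^{1/2}\Sigma a_0^{1/2}/(v\cdot\Sigma w)$.

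**Step 2: the first half of the pulse.** Let $m_0=(3\kappa,0,\dots,0)$ and $B'=\{l:\kappa<|l|_\infty\le4\kappa\}$. By (3), each functional $N\mapsto(k+m_0)\cdot Nk$, $k\in B$, has norm at least $c$ on $\mathcal S$. Removing $|B|$ thin slabs from the unit ball of $\mathcal S$, we find $N$ with $|N|\le1$ at which all these functionals have modulus at least $c\kappa^{-d}$.

Fix a nonzero bump $\chi_0\ge0$ in $C_c^\infty(0,1)$. Let $P$ be the heat operator on $[0,\tau]$ of the pulse
$$\big(a_0+\zeta^{1/4}\chi_0(t/\tau)\cos(m_0\cdot x)N\big)^\sharp .$$
This coefficient depends on $x$ only through $m_0\cdot x$ modulo $2\pi$. Hence $P_{kl}=0$ unless $k-l\in\mathbb Zm_0$, and $\Lambda_1=\Pi_BP\Pi_B$ is a multiplier. By (2) with $b=a_0$,
$$\Lambda_1(k)=e^{-\tau a_0[k]}+O(\zeta^{1/2}),\qquad |P_{k+m_0,k}|\ge\kappa^{-C}\zeta^{1/4}\qquad(k\in B).$$
For $v\in H_B$, the coefficient of $Pv$ at $k+m_0\in B'$ is $P_{k+m_0,k}\hat v(k)$. So $\Pi_{B'}P|_{H_B}$ has a left inverse $J:H_{B'}\to H_B$ with $\|J\|\le\kappa^C\zeta^{-1/4}$.

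**Step 3: the second half.** Take $b$ and $\theta_{m,k}$ from Lemma 3.1. Given an operator $X$ on $H_B$ with $\|X\|\le\zeta^{3/4}$, put $X'=\Lambda_1XJ$ and
$$h=-\sum_{k\in B,\ l\in B'}X'_{kl}\,\theta_{k-l,k}(t)\,N_{kl}\,e^{i(k-l)\cdot x}.$$
This field is real. Since $\|X'\|\le\kappa^C\zeta^{1/2}$, the coefficient $(b+h)^\sharp$ is a pulse. By (2), (3) and Lemma 3.1, its heat operator $W_X$ satisfies
$$\Pi_BW_X=E(\Pi_B+X'\Pi_{B'})+O(e^{3\kappa^{5/4}}\zeta).$$

Set $\Lambda=E\Lambda_1$, which has the stated form. For $r\in R$ and $v=\Pi_Br$ we have $\|r-v\|\le2\zeta\|v\|$. Therefore
$$\Pi_BW_XPr=\Lambda\big(I+X+\mathcal R(X)\big)v,$$
where $\mathcal R(X)$ is linear on $\Pi_BR$ and has norm at most $Ce^{3\kappa^{5/4}}\zeta\le\frac12\zeta^{3/4}$. Extend it by zero on the orthogonal complement. It depends continuously on $X$.

By Brouwer's theorem, $X\mapsto A-\mathcal R(X)$ has a fixed point in the ball $\|X\|\le\zeta^{3/4}$. For this $X$, take $W=W_XP$. ∎

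Two pulses separated by a wait can make a change that is not small relative to the rows being changed.

**Lemma 3.3.** *Fix $\Theta\ge1$. For every sufficiently large integer $L$ there is $C_1$ such that the following holds for all integers $K\ge1$. Put*
$$\kappa=LK,\qquad \sigma=3\kappa^{3/2}/K^2,\qquad \Gamma=\Lambda^2e^{2\sigma\Delta_0}.$$
*Suppose that:*

- *$S\subset Y\subset B$ and $Q\subset B\setminus Y$, with $a_0[k]\ge a_0[l]+K^2$ for all $k\in S$, $l\in Q$;*
- *$R\subset H\cap C^\infty$ is a subspace with $2\dim R\le|Q|$, on which $\|\nabla r\|\le\Theta K\|r\|$;*
- *$F:R\to H_S$ is linear and $\|F\|\le e^{-C_1K^2}$.*

*Then there is a coefficient, consisting of two pulses of length $2\tau$ each preceded by a wait of length $\sigma$ at $a_0$, whose heat operator satisfies*
$$\Pi_YWr=\Gamma(\Pi_{Y\setminus S}\,r+Fr),\qquad r\in R.\tag{4}$$

*Proof.* By Lemma A.1, whichever pulses we choose, a solution starting in $R$ satisfies $\|\nabla u\|\le C\Theta K\|u\|$ throughout. During a wait its norm is therefore multiplied by at least $e^{-C\Theta^2\sigma K^2}$. The norm of its part outside $B$ is multiplied by at most $e^{-cL^2\sigma K^2}$. Since $e^{-\sigma K^2}=\zeta^3$, for large $L$ the image of $R$ satisfies the hypothesis of Lemma 3.2 after each wait.

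For $r\in R$ put $v=\Pi_Be^{\sigma\Delta_0}r$. This maps $R$ bijectively onto a subspace $R_1\subset H_B$. Define $F_1:R_1\to H_S$ by
$$F_1v=e^{\sigma\Delta_0}Fr-\Pi_Sv .$$
We have $\sigma\le3L^{3/2}$ and $\|v\|\ge\frac12e^{-C\Theta^2\sigma K^2}\|r\|$. Thus $\|F_1\|\le2$ if $C_1$ is large.

Since $|Q|\ge2\dim R$, there is an isometry $O:R_1\to H_Q$ whose range is orthogonal to $\Pi_QR_1$. Extend it by zero to $H_B$. Then
$$O^*(v+\zeta Ov)=\zeta v,\qquad v\in R_1.$$
Use Lemma 3.2 with $A=\zeta O$ for the first pulse. After the second wait, the part of the solution in $H_B$ is $G(v+\zeta Ov)$, where $G=e^{\sigma\Delta_0}\Lambda$.

For the second pulse take $A=\zeta^{-1}GF_1O^*G^{-1}$. This is allowed because $O^*=O^*\Pi_Q$, so that
$$\|A\|\le2\zeta^{-1}\|G\Pi_S\|\,\|G^{-1}\Pi_Q\|\le C\zeta^{-1}e^{-\sigma K^2}=C\zeta^2\le\zeta .$$
We obtain $\Pi_BWr=\Lambda G(v+\zeta Ov+F_1v)$. Since $\Pi_YO=0$, this gives (4). ∎

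## 4. Heat kernels with prescribed entries

For $j\ge0$ let $Y_j=\{k:0<|k|<2^{j+1}\}$ and $\Pi_j=\Pi_{Y_j}$. The *level* of a pair $(k,l)$ of nonzero frequencies is the least $j$ with $k,l\in Y_j$. Fix unit vectors $\xi,\tilde\xi$ and $0<\beta\le1$. A pair of level $j$ is *free* if
$$\operatorname{dist}(k,\mathbb R\xi)\ge\beta2^j\quad\text{or}\quad\operatorname{dist}(l,\mathbb R\tilde\xi)\ge\beta2^j .$$

**Proposition 4.1.** *Given an episode $g^\circ$ and $\delta>0$, there is $C_*$ with the following property. Consider arrays $f$ indexed by the free pairs, with $f_{-k,-l}=\overline{f_{kl}}$ and $|f_{kl}|\le\exp(-C_*4^j)$ at level $j$. To each such $f$ one can assign a $\delta$-extension of $g^\circ$, of length independent of $f$, whose heat operator $V^f$ satisfies:*

1. *$V^f$ is bi-stochastic, and $V^f_{kl}=f_{kl}$ for every free pair.*
2. *An entry of level $j$ that is not free depends only on the values of $f$ at levels below $j$.*
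3. *$V^f=EV_\infty\tilde E$, where $\|V_\infty\|\le1$ and $E,\tilde E$ are multipliers with symbols in $(0,e^{-c|k|^2}]$.*

*Proof.* **The frequency sets.** A symmetric convex body of volume greater than $2^dn$ contains at least $2n$ nonzero lattice points [5, Chapter III]. Hence there is $C'=C'(d,\beta)$ such that, for every $j\ge0$, the centered cylinder with axis $\mathbb R\xi$, half-length $C'2^j$ and radius $\beta2^{j-1}$ contains at least $3|Y_j|$ nonzero lattice points. Let $Q_j$ be the set of those outside $Y_j$, so that $|Q_j|\ge2|Y_j|$. Put
$$S_j=\{k\in Y_j:\operatorname{dist}(k,\mathbb R\xi)\ge\beta2^j\}.$$

Let $\rho=2(C'^2+1)/\beta^2$. Let $a_\xi$ have eigenvalue $\rho^{1-d}$ on $\mathbb R\xi$ and $\rho$ on $\xi^\perp$. For $k\in S_j$ and $l\in Q_j$,
$$a_\xi[k]-a_\xi[l]\ge\big(\tfrac34\rho\beta^2-C'^2\big)4^j\ge4^j .$$
Define $\tilde Q_j,\tilde S_j,a_{\tilde\xi}$ in the same way.

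**The evolution.** By Lemma B.1 we may assume that the heat operator of $g^\circ$ is bi-stochastic. By a *transition* we mean a coefficient on a unit time interval that is independent of $x$ and constant near each end. Precede $g^\circ$ by a transition from $a_{\tilde\xi}$ to $I$, and follow it by one from $I$ to $a_\xi$. Call the resulting heat operator $V_0$.

At stage $j=0,1,\dots$ we append a coefficient from Lemma 3.3 with $a_0=a_\xi$ and $K=2^j$. We then prepend the time reversal of one with $a_0=a_{\tilde\xi}$ and the same $K$. Thus
$$V_{j+1}=W_jV_j\tilde W_j^* .$$
Each of the two pieces has length $T_j=6L^{3/2}2^{-j/2}+4L^{-2}4^{-j}$, and $\sum T_j<\infty$.

The pulses differ from the constant coefficient by at most $C_s/(L2^j)$ in $C^s$. So the limiting family is smooth, continues smoothly by $a_{\tilde\xi}$ and $a_\xi$ beyond its ends, and has $\delta$-flat pulses if $L$ is large. Its heat operator $V_\infty$ is the strong limit of $V_j$. It is bi-stochastic, and hence a contraction. Finally, add transitions from $I$ at the start and to $I$ at the end, with multipliers $\tilde E$ and $E$. This gives (3).

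**Uniform bounds.** Let $P$ be $V_j$ or $(W_jV_j)^*$. Both preserve $H$. Lemma A.1 gives
$$\|\nabla Pv\|\le\Theta2^j\|Pv\|,\qquad \|Pv\|\ge e^{-C_24^j}\|v\|\qquad(v\in H_{Y_j}),\tag{5}$$
uniformly in $j$ and in the choice of pulses. Moreover, $\Theta$ does not depend on $L$. Indeed, the function $\alpha$ in that lemma vanishes during the waits, and it is bounded on the remaining times, whose total length is bounded.

We can therefore fix $L\ge C'+2$ large enough for $\delta$-flatness and for Lemma 3.3 with this $\Theta$. This also fixes $C_1$ and $C_2$.

Let $\Gamma_j,\tilde\Gamma_j$ be the multipliers in (4). They do not depend on $f$, and
$$\Gamma_j(k)=e^{-T_ja_\xi[k]}\big(1+O(L^{-1}2^{-j})\big).$$
Hence the products
$$\Omega_j=E\prod_{i\ge j}\Gamma_i,\qquad \tilde\Omega_j=\tilde E\prod_{i\ge j}\tilde\Gamma_i$$
converge on $H_{Y_j}$ and have inverses of norm at most $e^{C4^j}$. Define the matrix
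$$M_j=\Omega_j\Pi_jV_j\tilde\Omega_j^*\quad\text{on }H_{Y_j}.$$
For fixed $k,l$ we have $(M_j)_{kl}\to V^f_{kl}$.

**Choice of the pulses.** Suppose that $k\in S_j$ and $l\in Y_j$, and let $i\le j$ be the level of $(k,l)$. This pair is free, and $2^{i+1}>|k|\ge\beta2^j$. So the matrix $\mathbf f=(f_{kl})_{k\in S_j,\,l\in Y_j}$ is defined, and its entries are at most $\exp(-C_*\beta^24^{j-1})$ in modulus.

Apply Lemma 3.3 with the sets $S_j,Y_j,Q_j$, the space $R=V_jH_{Y_j}$, and
$$F(V_jv)=\Omega_j^{-1}\,\mathbf f\,(\tilde\Omega_j^*)^{-1}v .$$
By (5), its hypotheses hold for all $j$ once $C_*$ is large. Equation (4) yields
$$\Omega_{j+1}\Pi_jW_jV_j\tilde\Omega_j^*=\Pi_{Y_j\setminus S_j}M_j+\mathbf f .$$
Thus the rows in $S_j$ are replaced by the values of $f$, and the other rows are kept.

Apply the same argument to the adjoint of this matrix, with $\tilde S_j,Y_j,\tilde Q_j$ and $R=(W_jV_j)^*H_{Y_j}$. It produces $\tilde W_j$, which replaces the columns in $\tilde S_j$. In total, for $k,l\in Y_j$,
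$$(M_{j+1})_{kl}=\begin{cases}f_{kl},&k\in S_j\text{ or }l\in\tilde S_j,\\ (M_j)_{kl},&\text{otherwise.}\end{cases}$$

A free pair of level $j$ receives the value $f_{kl}$ at stage $j$ and keeps it. This proves (1). A pair of level $j$ that is not free is never overwritten, so its final value is $(M_j)_{kl}$. The stages before $j$ use only values of $f$ at levels below $j$. Making the choices at each stage by a fixed rule, we obtain (2). ∎

To prove Theorem 2.1, we arrange that each entry fails to be free for at most one evolution, and let the other evolutions copy it.

**Proof of Theorem 2.1.** By approximation and translation, we may assume that the components $\varphi_\alpha$ of $\varphi$ lie in some $H_{Y_{j_0}}$. Enlarging $j_0$, choose orthonormal functions $w_\alpha$ in that space. Let $F$ be the operator with kernel $\sum_\alpha\varphi_\alpha(x)w_\alpha(y)$. Then
$$\|F(x,\cdot)-F(y,\cdot)\|=|\varphi(x)-\varphi(y)|.\tag{6}$$

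Choose unit vectors $\xi_1,\dots,\xi_p$ spanning distinct lines that contain no nonzero lattice point. Choose $0\le\vartheta<1$ with $|\xi_i\cdot\xi_{i'}|\le\vartheta$ for $i\ne i'$. Call a pair *$i$-free* if it is free for $\xi=\tilde\xi=\xi_i$. Put
$$q_i=2^{-1/d}(I+\xi_i\xi_i^T).$$
This is a constant coefficient with $\frac12I\le q_i\le2I$.

Suppose that $(k,l)$ has level $j$ and is not $i$-free. For $v\in\{k,l\}$ and $i'\ne i$,
$$(\xi_i\cdot v)^2\ge|v|^2-\beta^24^j,\qquad |\xi_{i'}\cdot v|\le\vartheta|v|+\beta2^j .$$
Also $2^j\le\max(|k|,|l|)<2^{j+1}$. For small $\beta$ it follows that the pair is $i'$-free and that
$$q_i[k]+q_i[l]-q_{i'}[k]-q_{i'}[l]\ge c\,4^j.\tag{7}$$
Decrease $\beta$ so that every pair of level at most $j_0+2$ is $i$-free for all $i$.

Apply Proposition 4.1 to each $g_i^\circ$, and let $C_*$ be the largest of the constants. Write $V^i$ for the heat operator corresponding to an array $f^i$, still to be chosen.

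At both ends of the $i$th extension add a transition from $I$ to $q_i$, a wait of length $t_*$, and a transition back. Add equal Euclidean waits at both ends to make the total lengths agree. The new heat operators are
$$U^i=E_iV^iE_i,\qquad E_i(k)=\exp(-t_*q_i[k]-r_i[k]),$$
where the positive matrices $r_i$ do not depend on $t_*$. Set $\gamma=\exp(-17t_*4^{j_0})$.

We define the arrays simultaneously by induction on the level $j$. If $(k,l)$ is $i$-free for every $i$, put
$$f^i_{kl}=\frac{\gamma F_{kl}}{E_i(k)E_i(l)}.$$
This vanishes for $j>j_0$, and its modulus is at most $C\exp(-t_*4^{j_0})$ for $j\le j_0$.

Otherwise the pair fails to be $i$-free for exactly one $i$. By Proposition 4.1(2), the entry $V^i_{kl}$ is already determined. For $i'\ne i$ put
$$f^{i'}_{kl}=\frac{E_i(k)E_i(l)}{E_{i'}(k)E_{i'}(l)}\,V^i_{kl}.$$
By (7) and $|V^i_{kl}|\le1$, its modulus is at most $\exp(-(ct_*-C)4^j)$.

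For large $t_*$ all these values satisfy the hypotheses of Proposition 4.1. By construction the operators $U^i$ have the same entries on $H$. They fix the constants and preserve $H$, so they are equal. Since the initial metrics agree, so do the heat kernels.

Call the common operator $U$. It agrees with $\gamma F$ on all pairs of level at most $j_0+2$. Every remaining pair has $q_1[k]+q_1[l]\ge32\cdot4^{j_0}$. Hence, as $t_*\to\infty$,
$$\sum_{k,l\ne0}|U_{kl}-\gamma F_{kl}|\le\sum_{\text{level}>j_0+2}E_1(k)E_1(l)\le C\exp\big(-32(t_*-1)4^{j_0}\big)=o(\gamma).$$
Thus $Z(x,T;y,0)=(2\pi)^{-d}+\gamma F(x,y)+o(\gamma)$ uniformly. Now (6) completes the proof. ∎

**Proof of Theorem 2.2.** Apply Proposition 4.1 with $\xi,\tilde\xi$ the first two coordinate vectors and $\beta=\frac12$. Split each shell $2^j\le|k|<2^{j+1}$ into the set $G_{-j}$ on which $\operatorname{dist}(k,\mathbb R\xi)\ge2^{j-1}$ and the remainder $G_{j+1}$. Since
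$$\operatorname{dist}(k,\mathbb R\xi)^2+\operatorname{dist}(k,\mathbb R\tilde\xi)^2\ge|k|^2,$$
we have $\operatorname{dist}(k,\mathbb R\tilde\xi)\ge2^{j-1}$ on $G_{j+1}$. The sets $G_\nu$, $\nu\in\mathbb Z$, partition the nonzero frequencies.

Every pair $(k,l)\in G_\mu\times G_\nu$ with $\mu\le\nu$ is free. Indeed, if its level is $j$, then $-j\le\mu\le\nu\le j+1$, and one of $\mu,\nu$ is an endpoint of this range. Hence $k\in G_{-j}$ or $l\in G_{j+1}$.

*(1)* Enumerate the pairs $\pm k^{(i)}$ of nonzero frequencies by increasing length, so that $|k^{(i)}|\le Ci^{1/d}$. For each $\lambda_i$ in the list, prescribe the block on $H_{\{\pm k^{(i)}\}}$ as follows:

- If $\lambda_i$ is real, use $\lambda_i$ times the projection onto $\cos(k^{(i)}\cdot x)$.
- If $\operatorname{Im}\lambda_i>0$, use the multiplier with values $\lambda_i,\bar\lambda_i$.
- If $\operatorname{Im}\lambda_i<0$, use zero.

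Set all other free entries to zero. This array is admissible if $C_0$ is large.

The operator $V=V^f$ is block triangular on $H=\bigoplus_\nu H_{G_\nu}$, with the prescribed diagonal blocks. Group the indices into $\nu<-j$, $-j\le\nu\le j+1$ and $\nu>j+1$. By Proposition 4.1(3), the two outer diagonal blocks have norm at most $e^{-c4^j}$. The eigenvalues of larger modulus are therefore those of the middle block, with the same algebraic multiplicities.

Letting $j\to\infty$, we find that the nonzero eigenvalues on $H$ are exactly the $\lambda_i$. Zero is not an eigenvalue, by Lemma A.1, and the constants contribute the eigenvalue $1$.

*(2)* Take $f=0$ and let $\mathcal H_\nu=\bigoplus_{\mu\ge\nu}H_{G_\mu}$. Then $V\mathcal H_\nu\subset\mathcal H_{\nu+1}$. Let $\Pi_+$ and $\Pi_-$ project onto $\mathcal H_1$ and $H\ominus\mathcal H_1$.

The ranges of $V^{n-1}\Pi_+$ and $(V^*)^{n-1}\Pi_-$ contain only frequencies $|k|\ge2^{n-1}$. By Proposition 4.1(3), both $\|V^n\Pi_+\|$ and $\|\Pi_-V^n\|$ are at most $e^{-c4^n}$. Inserting $\Pi_++\Pi_-$ between two copies of $V^n$ gives
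$$\|V^{2n}|_H\|\le2e^{-c4^n}.$$

Now $D^{(t)}(x,y)$ is the supremum of $|T_Z^{(t)}v(x)-T_Z^{(t)}v(y)|$ over unit vectors $v\in H$. Let $n=\lfloor t/T\rfloor\ge1$. The maximum principle and the boundedness of $V:L^2\to L^\infty$ give
$$D^{(t)}(x,y)\le C\|V^{n-1}|_H\|\le C\exp(-c2^n).$$

Part (3) is proved in Appendix A. ∎

## 5. Example

On $\mathbb T^2$, let $g_1^\circ$ be the static Euclidean metric. In $g_2^\circ$, inflate a small disc into a large bulb attached by a thin neck, hold this barbell for as long as desired, and deflate it. Then do the same with a second disc. This is an analog on the torus of the two barbell experiment in [15, Section 4].

First apply Theorem 2.1 with
$$\varphi(x)=(\cos x_1,\sin x_1,\cos x_2,\sin x_2).$$
The extension of $g_2^\circ$ contains both barbells. Yet its rescaled embedding is as close as we please to the one given by the first four diffusion coordinates of the static flat torus.

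Next let $\varphi$ map the torus onto four segments meeting at a point, resembling the four lines that signal the two barbells in that experiment. The extension of $g_1^\circ$ is $\delta$-flat at every moment, yet its embedding displays the four segments.

In each case, the evolution with barbells and the evolution without them have exactly the same heat kernel.

## 6. Conclusion

On tori of dimension at least two, no rule based on $Z(\cdot,T;\cdot,0)$ can decide for all smooth evolutions whether a barbell occurred. Smoothness and periodicity also do not guarantee a nonconstant eigenfunction or an exponential lower bound for the diffusion distance. Long time guarantees of these kinds need further hypotheses.

Our evolutions are finely tuned, their length $T$ is large, and the scale $\gamma$ is very small. We make no claim about generic evolutions. We also do not know whether the results extend to every closed manifold of dimension at least two, or whether the common kernel in Theorem 2.1 can be exactly that of a static metric.

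## Appendix A. Bounds valid for all evolutions

The following is the classical Dirichlet quotient argument; see [2].

**Lemma A.1.** *Let $a(x,t)$ be smooth and positive definite. Let $u$ be a smooth real solution of $\partial_tu=\operatorname{div}(a\nabla u)+F$ with $u(0)\ne0$, and put $\mathcal E=\int a[\nabla u]\,dx$. Suppose that $\partial_ta\le\alpha(t)a$ and $\|F\|^2\le\alpha(t)(\mathcal E+\|u\|^2)$ for a bounded $\alpha\ge0$. Then $u(t)\ne0$ for all $t$, and $\mathcal F=1+\mathcal E/\|u\|^2$ satisfies*
$$\mathcal F'\le2\alpha\mathcal F,\qquad (\log\|u\|)'\ge-(1+\sqrt\alpha)\mathcal F .$$

*Proof.* While $u\ne0$, the function $w=-\operatorname{div}(a\nabla u)-(\mathcal F-1)u$ is orthogonal to $u$. Hence
$$\mathcal F'\le\alpha\mathcal F+\frac{2\langle w,\partial_tu\rangle}{\|u\|^2}=\alpha\mathcal F+\frac{2\langle w,F\rangle-2\|w\|^2}{\|u\|^2}\le\alpha\mathcal F+\frac{\|F\|^2}{2\|u\|^2}\le2\alpha\mathcal F .$$
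The second inequality follows from $(\log\|u\|)'=(\langle F,u\rangle-\mathcal E)/\|u\|^2$. Together they prevent $u$ from vanishing in finite time. ∎

The lemma applies to (1) and to its adjoint, since both $\Delta_g$ and $\Delta_g^*$ differ from $\operatorname{div}(g^{-1}\nabla)$ by operators of order at most one.

*Proof of Theorem 2.2(3).* Take a complex invariant subspace of dimension $i+1$ on which the heat operator has eigenvalues $1,\lambda_1,\dots,\lambda_i$. Evolve a basis of it under (1), and let $\mathcal G(t)$ be the Gram determinant. If $\phi_0,\dots,\phi_i$ is an orthonormal basis of the evolved subspace, then
$$(\log\mathcal G)'=2\operatorname{Re}\sum_n\langle\Delta_g\phi_n,\phi_n\rangle\le\sum_n\big(C-c\|\nabla\phi_n\|^2\big)\le Ci-ci^{1+2/d}.$$
The last step is the variational principle for sums of eigenvalues of the flat Laplacian. Since $\mathcal G(T)/\mathcal G(0)=|\lambda_1\cdots\lambda_i|^2\ge|\lambda_i|^{2i}$, the eigenvalue bound follows.

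For the periodic repetition, solve (1) with $u(0)=\cos x_1$, and let $\bar u(t)$ be the Lebesgue mean of $u(t)$. Lemma A.1 applies to $u-\bar u$ with constant $\alpha$. It gives $\|u-\bar u\|\ge\exp(-Ce^{Ct})$. The claim follows from $|u(x,t)-u(y,t)|\le D^{(t)}(x,y)\|u(0)\|$. ∎

## Appendix B. Making the heat operator bi-stochastic

**Lemma B.1.** *For every $\delta>0$, every episode has a $\delta$-extension whose heat operator $V$ satisfies $V^*1=1$.*

*Proof.* Let $P$ be the heat operator of the episode. Since $P1=1$, we have $P^*1=1+w$ for a smooth $w\in H$. We prepend metrics $\omega^{2/d}|dx|^2$, parametrized by reversed time $s\in[0,t_1]$. The adjoint equation for these metrics is
$$\partial_s\varrho=\operatorname{div}\big(\omega^{1-2/d}\nabla(\varrho/\omega)\big).\tag{8}$$
Fix a smooth $\chi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Prescribe
$$\varrho(s)=1+\chi(s-t_1)e^{s\Delta}w,$$
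and regard (8) as an equation for $\omega$. For $s\le t_1-3$ take $\omega=1$.

On $[t_1-3,t_1]$, the pair $(\varrho,\partial_s\varrho)$ tends to $(1,0)$ in every $C^n$ norm as $t_1\to\infty$, and $\partial_s\varrho$ has mean zero. At $\omega=\varrho=1$, the derivative in $\omega$ of the right side of (8) is $-\Delta$. This is an isomorphism between the mean zero subspaces of $C^{2,1/2}$ and $C^{0,1/2}$.

For large $t_1$, the implicit function theorem gives a unique solution $\omega(s)$ near $1$ with mean $1$, depending smoothly on $s$. It is smooth in $(x,s)$ by elliptic regularity. By uniqueness, $\omega=1$ for $s\le t_1-2$ and for $s\ge t_1-1$. The added metrics are $\delta$-flat for large $t_1$, and $V^*1=\varrho(t_1)=1$. ∎
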